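# Stuck Between Permutations: The Freezing Transition of Logistic Bridging

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyperbolic Secant-squared Gibbs Sampling (HiSS) links isolated discrete modes by adding logistic noise of scale $\eta$ and then denoising. In its application to the traveling salesman problem the states are $n\times n$ permutation matrices, so every feasible state is isolated. We determine how wide the kernel must be to link them. For the uniform target, exact denoising and $1/\eta=\log n+s$, the relaxation time grows doubly exponentially, as $\exp(\frac\pi2e^{s/2}+O(s))$. This growth ends at a freezing transition, located where $\sqrt n/(2\eta\sinh\frac1{2\eta})=\pi/2$. For narrower kernels we find the asymptotic spectral gap in closed form, and we prove cutoff on both sides of the transition. The same quantity limits the movement of the sampler for every target and every valid denoiser. As a by-product, we find the exact recovery threshold for a matching planted in logistic noise.

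## 1 Introduction

A local sampler cannot leave a mode that is surrounded by states of zero probability. Mohanty and Zhang (2026) address this with HiSS, which perturbs the current state by logistic noise and then updates the state conditionally on the perturbed copy. They support the logistic kernel by a calculation for two point masses: its tails leave more mass between the modes than Gaussian tails do, and that mass depends less steeply on the noise scale.

Their traveling salesman (TSP) experiment has a very different geometry. A tour is a binary matrix, and proposals that are not permutation matrices are rejected. There are $n!$ isolated modes, and a move between two of them changes entries along closed cycles. Long cycles are individually unlikely but very numerous, so no two-mode calculation determines the speed of the chain.

In this paper we ask: *how fast can a logistic bridge of a given width move between permutation matrices?* The answer is explicit, because the logistic log-likelihood ratio has an exactly exponential density. Our contributions are the following.

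- We locate a freezing transition and compute the mean number of rows moved by an exact noise–denoise step. In the frozen phase we obtain an asymptotic equivalent. In the mobile phase we obtain a doubly exponential law with its sharp constant.
- We show that this number determines the spectral gap and the cutoff time for the uniform target.
- We show that twice this number bounds the movement of HiSS for any target and any amount of refinement. With exact denoising, the doubly exponential law extends to all Lipschitz energies, including TSP.

## 2 Related Works

**Noise–Denoise Samplers.** With exact denoising, HiSS is a two-block Gibbs sampler. Its speed is therefore governed by conditional variances (Liu et al., 1994). The Gaussian analogues are the proximal sampler (Chen et al., 2022) and Diffusive Gibbs Sampling (Chen et al., 2024). For mixtures, Chen et al. (2026) give a lower bound on the gap that decays exponentially in the squared diameter of the set of modes. For permutation matrices that squared diameter is $2n$. We know of no earlier sharp rate for a noise–denoise sampler on permutations.

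**Planted Matching.** Denoising a permutation matrix is a planted matching problem (Moharrami et al., 2021; Semerjian et al., 2020). The closest results are those of Ding et al. (2021). Let $x$ be $\sqrt n$ times the Bhattacharyya coefficient of the two weight laws. For arbitrary laws they prove exact recovery when $x\to0$, and an error fraction $O(\max\{\log x,\sqrt{\log n/n}\})$. They show that $x=1$ is the almost exact recovery threshold under scalings that exclude additive logistic noise, and they prove an infinite-order transition for exponential weights. Dai et al. (2023) find the error exponents for Gaussian noise.

For logistic noise we show that exact recovery persists up to $x=\pi/2$, and we determine the error on both sides. At $x=1$, for example, the previous bound allows $O(\sqrt{n\log n})$ errors, while the true mean number is of order $1/\log n$.

**Light Paths and Cycles.** We borrow the idea of confining partial sums to a strip from Ding (2013) and Ding et al. (2015). Mathieu and Wilson (2012) count short light cycles, and Aïdékon and Hu (2025) construct long light paths by a branching exploration. Finding long paths by depth-first search goes back to Ajtai et al. (1981); see also Krivelevich and Sudakov (2013). Elkies (2003) computes volumes of alternating polytopes as operator traces.

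**Random Walks on $S_n$.** Cutoff for walks generated by a conjugacy class was established by Diaconis and Shahshahani (1981), Berestycki and Şengül (2019) and Olesker-Taylor et al. (2026), among others. We use character estimates from this literature. Our step distribution is defined only implicitly, through a random posterior, and most of our work goes into finding its size.

## 3 Preliminaries

**Target Distribution.** Identify $\sigma\in S_n$ with the matrix $\theta_{ij}=\mathbf 1\{\sigma(i)=j\}$. Let $d(\sigma,\sigma')=\frac12\|\theta-\theta'\|^2$ be the number of rows in which two permutations differ. The target is $\nu(\sigma)\propto e^{U(\sigma)}$, and all other binary matrices have probability zero. The letter $\pi$ denotes the circle constant.

**Sweeps.** A *sweep* draws $\theta_a=\theta+\eta\xi$, where $\xi$ has independent standard logistic entries. It then applies any Markov kernel that preserves the conditional law $\mu$ of $\sigma$ given $\theta_a$. A Gibbs sweep of HiSS has this form, since both its denoising proposal and its gradient refinements are Metropolis-corrected for $\mu$.

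The *ideal sweep* draws the new state $\sigma'$ exactly from $\mu$. Its kernel is reversible and positive semidefinite. We write $t_{\rm rel}$ for its inverse spectral gap. For any sweep, $t_{\rm mix}(\epsilon)$ is the worst-case total variation mixing time.

**Mobility.** The *mobility* $D_\nu$ is the mean number of rows moved by an ideal sweep at stationarity. Since $\sigma$ and $\sigma'$ are independent samples from $\mu$,
$$D_\nu=\mathbb E\,d(\sigma,\sigma')=\mathbb E\,\big\|\theta-\mathbb E[\theta\mid\theta_a]\big\|^2. \tag{1}$$
We write $D$ for the mobility of the uniform target.

**Parameters.** Set
$$a=\frac1\eta,\qquad \lambda=\frac{n}{4\sinh^2(a/2)},\qquad x=a\sqrt\lambda,\qquad \ell_*=\frac{\pi}{2\sqrt\lambda}.$$
Thus $x\ge\pi/2$ exactly when $\ell_*\le a$. The letters $c,C$ denote positive constants that may change from line to line.

## 4 Logistic Bridging on Permutation Matrices

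### 4.1 Joint Distribution

Let $Y=\theta_a/\eta$, and give entry $(i,j)$ the *cost*
$$w_{ij}=\log\frac{e^a+e^{Y_{ij}}}{1+e^{Y_{ij}}}\in(0,a).$$

**Lemma 4.1.** *We have $\mu(\sigma')\propto\nu(\sigma')\exp(-2\sum_iw_{i\sigma'(i)})$. Given $\sigma$, the variables $u_i=w_{i\sigma(i)}$ and $v_{ij}=w_{i\sigma(j)}$, $i\ne j$, are independent. Their respective densities on $(0,a)$ are*
$$p(u)=\frac{e^{-u}}{1-e^{-a}},\qquad q(v)=\frac{e^{v}}{e^a-1}.$$

In particular,
$$n\,p(u)q(v)=\lambda e^{v-u}, \tag{2}$$
and $x=\sqrt n\int\sqrt{pq}$, as in Section 2. A row has on average at most $\lambda e^z$ wrong entries of cost below $z$. So $\lambda$ measures how many serious rivals the current entry has.

### 4.2 Moves as Zigzags

Regard the rows as the vertices of a complete directed graph. A *path* is a sequence $(i_1,\dots,i_k)$ of distinct vertices. Its *zigzag* starts at $0$, rises by $u_{i_1}$, drops by $v_{i_1i_2}$, rises by $u_{i_2}$, and so on, ending with the rise $u_{i_k}$. The final value is the *height* of the path.

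A cycle $\Gamma=(i_1\cdots i_k)$, $k\ge2$, has one further drop $v_{i_ki_1}$. The value after that drop is its *gain* $S(\Gamma)$. By Lemma 4.1,
$$\mu(\sigma\Gamma)/\mu(\sigma)=\exp\big(2S(\Gamma)+U(\sigma\Gamma)-U(\sigma)\big). \tag{3}$$

**Why $\pi/2$?** Here is the intuition. By (2), zigzags of gain near zero are counted by Lebesgue measure, with a factor $\lambda$ per vertex. In a strip of width $\ell$ their volume grows by a factor $(2\ell/\pi)^2$ per vertex. Long competitive cycles therefore need width $\ell_*$. They must repeatedly climb across the strip, and there are roughly $ne^{-\ell_*}$ such climbs. The supply runs out when $\ell_*$ reaches $a\approx\log n$.

## 5 Theoretical Analysis

We work in the regime where $\theta_a$ leaves each row few rivals. All proofs are in the appendix.

**Assumption 5.1.** *$\lambda\le\lambda_0$ and $n\ge n_0$, where $\lambda_0$ is a sufficiently small and $n_0$ a sufficiently large absolute constant.*

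Under this assumption $a\ge\log n$ and $ne^{-a}\le\lambda\le2ne^{-a}$. Define
$$\Phi(x)=\frac x2\big(\tan x+x\sec^2x-2x\big),\qquad 0<x<\frac\pi2.$$

### 5.1 Convergence Analysis for the Uniform Target

**Theorem 5.2 (Freezing transition).** *Under Assumption 5.1:*

*(i) For each $\delta>0$, as $n\to\infty$, uniformly over $0<x\le\pi/2-\delta$,*
$$D=(1+o(1))\,\frac\pi2\,\eta\,\Phi(x).$$

*(ii) If $x\ge\pi/2$, then, with absolute constants,*
$$c\lambda^2\le\frac{D}{n\exp\big(-\pi/(2\sqrt\lambda)\big)}\le C\lambda^{-3/2}.$$

In case (i) a sweep returns to its starting point with probability tending to one. For fixed $x>\pi/2$ it moves $n^{1-\pi/(2x)+o(1)}$ rows on average.

**Theorem 5.3 (Gap and cutoff).** *Under Assumption 5.1, as $n\to\infty$, the ideal sweep for the uniform target satisfies $t_{\rm rel}=(1+o(1))\,n/D$, uniformly in $\eta$. If also $\lambda\to0$, then for every fixed $\epsilon\in(0,1)$,*
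$$t_{\rm mix}(\epsilon)=(1+o(1))\,\frac{n\log n}{D}.$$

### 5.2 General Targets and Denoisers

Let $V(\nu)=\sum_{i,j}\operatorname{Var}_\nu(\theta_{ij})$. This is the mean distance between two independent samples from $\nu$.

**Theorem 5.4.**

*(i) For every $\eta$ and every target, $D_\nu\le D$. Every sweep moves at most $2D$ rows on average at stationarity, and satisfies $t_{\rm mix}(1/4)\ge V(\nu)/(4D)$.*

*(ii) Suppose $|U(\sigma)-U(\sigma')|\le b\,d(\sigma,\sigma')$, and put $M_b=n\exp(-e^{b/4}\ell_*)$. There are $\lambda_b,c_b>0$, depending only on $b$, such that $D_\nu\ge c_b\lambda M_b$ whenever $\lambda\le\lambda_b$ and $M_b\ge\lambda^{-3/2}$.*

Part (i) shows that no amount of refinement compensates for a narrow kernel. The coordinate-wise proposal of HiSS has a separate limitation, which holds at every width.

**Proposition 5.5.** *For every $\eta$, target and starting permutation, the noising, denoising and Metropolis steps of HiSS together move $O(n^{-6})$ rows on average.*

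## 6 Applications

### 6.1 Dependence on $\eta$

Substituting Theorem 5.2 into Theorem 5.3 gives the following rates. Here $s_0$ is an absolute constant.

| Kernel width | Speed of the ideal sweep |
|---|---|
| $1/\eta=\log n+s$, $\ s_0\le s\le2\log\log n-1$ | $\log t_{\rm rel}=\frac\pi2e^{s/2}+O(s)$ |
| $x>\pi/2$ fixed | $t_{\rm mix}=n^{\pi/(2x)+o(1)}$ |
| $x<\pi/2$ fixed | $t_{\rm mix}\sim\dfrac{2\,n\log^2n}{\pi\,\Phi(x)}$ |

The last two rows both have $1/\eta=\log n+2\log\log n+O(1)$. Hence shrinking $\eta$ by a factor $1+o(1)$ takes the mobility from order $n$ to $o(1)$.

For Gaussian noise, the optimal number of errors falls from $n^{1-o(1)}$ to $o(1)$ as the inverse variance goes from $2\log n$ to $4\log n$ (Dai et al., 2023). The mobility is within a factor two of that number. The Gaussian kernel thus freezes over a factor $\sqrt2$ in scale. In this sense the logistic kernel is the *more* sensitive one on permutations, in contrast with the two-mode case.

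### 6.2 Traveling Salesman Problem

Rotating a tour preserves its length, so $V(\nu)=n-1$ for every instance and temperature. By Theorem 5.4(i), HiSS needs at least $(n-1)/(4D)$ sweeps to mix. The slowdown also affects the tour as a set of edges, since a stationary sweep replaces at most $4D$ edges on average.

If all distances, scaled by the inverse temperature, are at most $b/2$, then Theorem 5.4(ii) applies. In its range,
$$\frac{\pi}{2\sqrt\lambda}-O\Big(\log\frac1\lambda\Big)\le\log\frac n{D_\nu}\le\frac{\pi e^{b/4}}{2\sqrt\lambda}+O_b\Big(\log\frac1\lambda\Big).$$

### 6.3 Recovering a Planted Matching

**Corollary 6.1.** *Let $\sigma$ be uniform and fix $x$. The optimal probability of recovering $\sigma$ exactly from $\theta_a$ tends to $1$ if $x<\pi/2$, and to $0$ if $x>\pi/2$.*

## 7 Conclusion

**Limitations.** Theorem 5.2(ii) leaves a factor polynomial in $\lambda$ undetermined. For nonuniform targets we prove no upper bound on the mixing time, and the two constants in Section 6.2 differ by $e^{b/4}$. Our results are asymptotic and we report no experiments. The TSP experiment of Mohanty and Zhang (2026) uses $n=14$ and $\eta=2$, which lies outside Assumption 5.1.

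**Discussion.** A logistic bridge between permutation matrices needs $\eta$ to be at least about $1/\log n$. Below that scale the relaxation time grows doubly exponentially until the chain freezes. Widening the kernel does not repair the coordinate-wise proposal, so an efficient implementation should also denoise along cycles.

# Appendix

Assumption 5.1 is in force except in statements made for every $\eta$. We write $\psi(s)=e^{2s}/(1+e^{2s})$, and $\tau=\sigma^{-1}\sigma'$ for the step of an ideal sweep.

## A Zigzags in a Strip

Let $K$ be the operator on $L^2(0,\ell)$ with kernel $\min(h,h')$. It satisfies $(Kg)''=-g$ and $Kg(0)=(Kg)'(\ell)=0$. Its eigenvalues are therefore $\ell^2/((j+\frac12)\pi)^2$ for $j\ge0$. Hence
$$\|K\|=(2\ell/\pi)^2,\qquad \operatorname{Tr}K^k=t_k\ell^{2k},\qquad t_k=\sum_{j\ge0}\big((j+\tfrac12)\pi\big)^{-2k}.$$
The partial fraction expansion of the tangent gives $\sum_{k\ge1}t_kx^{2k}=\frac x2\tan x$. Differentiating,
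$$\Phi(x)=\sum_{k\ge2}2k\,t_kx^{2k}\ge\tfrac23x^4. \tag{4}$$

**Lemma A.1.** *Consider the vectors $(u_1,v_1,\dots,v_{k-1},u_k)\in(0,\infty)^{2k-1}$ whose zigzag has nonnegative height and range (maximum minus minimum) at most $\ell$. Their volume is $A_k(\ell)=2k\,t_k\ell^{2k-1}$.*

*Proof.* The trough between peaks $h$ and $h'$ in $[0,\ell]$ ranges over an interval of length $\min(h,h')$. So $\operatorname{Tr}K^k$ is the volume of closed zigzags with $k$ peaks placed inside $[0,\ell]$. A shape of range $\varrho$ can be placed at a set of positions of length $(\ell-\varrho)_+$. Thus $\operatorname{Tr}K^k=\int_0^\ell A_k(y)\,dy$. Differentiate in $\ell$. ∎

## B Proof of Theorems

### B.1 Proof of Lemma 4.1

The logistic density $f(y)=e^y/(1+e^y)^2$ satisfies $f(Y_{ij}-a)/f(Y_{ij})=e^{a-2w_{ij}}$. This gives the formula for $\mu$.

If $\theta_{ij}=0$, then $(1+e^{Y_{ij}})^{-1}$ is uniform on $(0,1)$. So $e^{w_{ij}}=1+(e^a-1)(1+e^{Y_{ij}})^{-1}$ is uniform on $(1,e^a)$, which gives $q$. Multiplying by the likelihood ratio gives $p$. ∎

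### B.2 An Upper Bound on the Mobility

**Lemma B.1.** *Let $\ell\ge1$, $0<\gamma\le1$ and $r=e^\gamma(\ell/\ell_*)^2<1$. Then*
$$D\le\frac{\pi\,\Phi(\ell\sqrt\lambda)}{2\ell}+\frac{Cn\ell e^{-\ell}}{\gamma(1-r)}.$$
*If $\ell\ge a+\gamma$, the second term may be multiplied by $r$.*

*Proof.* Exchanging $\sigma$ and $\sigma'$ preserves their joint law with $\theta_a$ and negates the gain of every cycle of $\tau$. Gains are almost surely nonzero, so
$$D=2\,\mathbb E\sum_{\Gamma\text{ cycle of }\tau}|\Gamma|\,\mathbf 1\{S(\Gamma)>0\}. \tag{5}$$

*Boost* a zigzag by adding $\gamma$ to each rise. A *climb* is a path whose boosted zigzag stays in $[0,\ell]$ until its last rise, which ends above $\ell$.

Every path of boosted height above $\ell$ contains a climb. To find one, stop at the first peak that exceeds the running minimum by more than $\ell$, and go back to that minimum. The minimum is at most $0$. So the initial piece of the path, up to the stopping point, has boosted height at most that of the climb.

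**Step 1: Cycles without a climb.** Deleting $\Gamma$ maps permutations that have $\Gamma$ as a cycle injectively to permutations that do not. It multiplies their weight by $e^{-2S(\Gamma)}$. Given $(\sigma,\theta_a)$, the probability that $\Gamma$ is a cycle of $\tau$ is therefore at most $\psi(S(\Gamma))$.

Suppose $\Gamma$ has no climb and $S(\Gamma)>0$. Every subpath then has height at most $\ell$. Open $\Gamma$ at any vertex. A peak exceeds an earlier trough by at most $\ell$. It exceeds a later trough by at most $\ell-S(\Gamma)$, as the subpath that wraps around shows. The opened zigzag thus has positive height and range at most $\ell$.

Weighting cycles by their length amounts to counting ordered tuples. Apply (2), and replace the closing drop by the variable $s=S(\Gamma)$. These cycles contribute to (5) at most
$$2\sum_{k\ge2}\lambda^kA_k(\ell)\int_0^\infty\psi(s)e^{-s}\,ds=\frac{\pi\,\Phi(\ell\sqrt\lambda)}{2\ell},$$
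since the integral equals $\pi/4$.

**Step 2: Cycles with a climb.** Open such a cycle. While the remaining path has boosted height above $\ell$, cut off an initial piece as above. The drops between pieces and the closing drop are positive. Hence $S(\Gamma)+\gamma|\Gamma|$ is at most $\ell$ plus the sum of the boosted heights of the climbs in $\Gamma$.

That sum exceeds $\ell$. So if $S(\Gamma)>0$, then $\gamma|\Gamma|$ is at most twice the sum. The cycles of $\tau$ are disjoint, so these cycles contribute at most $4\,\mathbb EW/\gamma$ to (5), where $W$ is the total boosted height of all climbs in the graph.

**Step 3: Counting climbs.** A boosted rise has density at most $e^\gamma e^{-u}/(1-e^{-a})$. By (2), climbs with $k$ vertices and boosted height $H$ have intensity at most $Cn(e^\gamma\lambda)^{k-1}e^{-H}$ with respect to Lebesgue measure on their peaks and troughs.

For $k\ge2$, the admissible intermediate peaks and troughs have volume
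$$\langle1,K^{k-2}\,\mathrm{id}\rangle\le\frac{\ell^2}{\sqrt3}\|K\|^{k-2}\le2\|K\|^{k-1},$$
where $\mathrm{id}(h)=h$. Since $e^\gamma\lambda\|K\|=r$,
$$\mathbb EW\le Cn\sum_{k\ge1}r^{k-1}\int_\ell^\infty He^{-H}\,dH\le\frac{Cn\ell e^{-\ell}}{1-r}.$$
If $\ell\ge a+\gamma$, a single vertex cannot be a climb, and the sum starts at $k=2$. ∎

Taking $\ell=\ell_*-1$ and $\gamma=1/\ell_*$ gives $r\le e^{-1/\ell_*}$ and $\Phi(\ell\sqrt\lambda)\le C/\lambda$. Therefore
$$D\le C\ell_*+C\ell_*^3\,ne^{-\ell_*}. \tag{6}$$

### B.3 Short Cycles

In this subsection the target is uniform. Fix $R\ge2$, $T\ge1$ and $\epsilon\in(0,1)$, and let $m\le n$. Call a cycle $\Gamma$ on vertices in $\{1,\dots,m\}$ *balanced* if:

- $|\Gamma|\le R$ and $|S(\Gamma)|\le T$;
- every run of fewer than $2|\Gamma|$ cyclically consecutive rises and drops has net change at most $(1-\epsilon)a$ in absolute value.

Given $\theta_a$, join $\sigma$ to $\sigma\Gamma$ whenever $\Gamma$ is balanced at $\sigma$. The reverse move uses the same costs with rises and drops exchanged, so this defines an undirected graph on $S_n$. Let $N=N(\sigma)$ be the degree of $\sigma$. Let $I$ indicate that the component of $\sigma$ is a single edge.

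Suppose we reveal this component when $I=1$, and reveal $\sigma$ itself otherwise. Extra information reduces expected conditional variance. So for any vector-valued function $\varphi$,
$$\mathbb E\operatorname{Var}(\varphi(\sigma)\mid\theta_a)\ge\mathbb E\Big[I\,\psi(S)(1-\psi(S))\,\|\varphi(\sigma\Gamma)-\varphi(\sigma)\|^2\Big]. \tag{7}$$
Here variances are summed over coordinates, $\Gamma$ is the unique balanced cycle, and $S=S(\Gamma)$.

**Lemma B.2.** *As $n\to\infty$, uniformly in $m$ and $\eta$,*
$$\mathbb E(N-I)\le(1+e^{2T})\,\mathbb EN\,\big(\mathbb EN+o(1)\big).$$

*Proof.* If an edge at $\sigma$ is not a whole component, one of its ends has degree at least two. The $\mu$-masses of neighbors differ by a factor of at most $e^{2T}$. Hence
$$\mathbb E(N-I)\le(1+e^{2T})\,\mathbb E[N\mathbf 1_{N\ge2}]\le(1+e^{2T})\,\mathbb E[N(N-1)].$$
By independence, vertex-disjoint pairs of cycles contribute at most $(\mathbb EN)^2$ to the last expectation.

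Now condition on the costs of a balanced cycle $\Gamma$, and let a balanced $\Gamma'\ne\Gamma$ meet it. Cut $\Gamma'$ at the vertices of $\Gamma$. Each piece is either an arc of $\Gamma$ or a *detour*, whose arcs and inner vertices lie outside $\Gamma$. There is at least one detour.

A detour has net drop at most $(1-\epsilon)a$. By (2), the expected number of such detours with given endpoints and $j$ inner vertices is at most
$$\lambda^ja^{2j+1}\frac{e^{(1-\epsilon)a}}{e^a-1}\le2a^{2j+1}e^{-\epsilon a}=o(1).$$
Different detours of $\Gamma'$ use different variables, all independent of the costs of $\Gamma$. The number of patterns of endpoints and lengths is bounded in terms of $R$. So intersecting pairs contribute $o(1)\,\mathbb EN$. ∎

We also need the first moment. By (2) and Lemma A.1, ordered $k$-tuples that form a balanced cycle of gain $s$ have intensity
$$\frac{m(m-1)\cdots(m-k+1)}{n^k}\,\lambda^ka^{2k-1}\big(A_k(1-\epsilon)+o(1)\big)\,e^{-s}\,ds, \tag{8}$$
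uniformly for $|s|\le T$ and $2\le k\le R$. Indeed, after dividing the costs by $a$, the constraints differ from those defining $A_k(1-\epsilon)$ by shifts of size $O(T/a)$.

**Lemma B.3.** *$D\ge2\,\mathbb P(\tau\text{ is odd})\ge c\min\{1,\lambda^2a^3\}$.*

*Proof.* The first inequality holds because an odd permutation moves at least two rows.

For the second, take $R=2$, $T=1$ and $\epsilon=\frac12$. Then $\mathbb EN$ is proportional to $m(m-1)$, and by (8) it is of order $m(m-1)\lambda^2a^3/n^2$. It tends to zero when $m=2$. Choose the largest $m\le n$ with $\mathbb EN\le1/20$. Either $m=n$ or $\mathbb EN\ge1/60$, so $\mathbb EN\ge c\min\{1,\lambda^2a^3\}$.

Lemma B.2 gives $\mathbb EI\ge\mathbb EN/2$. Now apply (7) to $\varphi=\operatorname{sgn}$. Its left side equals $2\,\mathbb P(\tau\text{ is odd})$. ∎

### B.4 Long Cycles

**Lemma B.4.** *Fix $b\ge0$. Suppose $\lambda$ is small enough in terms of $b$, and $M_b\ge\lambda^{-3/2}$. Then, with probability at least an absolute constant, some cycle satisfies*
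$$2S(\Gamma)-b|\Gamma|\ge c_b\sqrt\lambda\,M_b.$$

*Proof.* Put
$$\delta=\sqrt\lambda,\qquad\gamma=\tfrac b2+\delta,\qquad m=\lfloor(1-\delta)n\rfloor,\qquad\kappa=\lambda e^{-\gamma}m/n.$$
Since $n\ge\lambda^{-3/2}$, we have $\kappa=\lambda e^{-b/2}(1+O(\delta))$. Let $\ell\in(0,\pi/(2\sqrt\kappa))$ solve $\sqrt\kappa\tan(\sqrt\kappa\,\ell)=4$. Then
$$\ell=\frac{\pi/2-\arctan(\sqrt\kappa/4)}{\sqrt\kappa}=e^{b/4}\ell_*+O_b(1).$$
For small $\lambda$ this gives $a\ge\log(n/\lambda)\ge\ell+\gamma+1$.

**Step 1: The exploration.** Give a root vertex level $\ell$ and mark it used. A vertex $i$ of level $h$ is processed as follows.

1. Choose $m$ unused vertices $j$ and reveal $v_{ij}$.
2. If $v_{ij}\le h$, mark $j$ used and reveal $u_j$.
3. If also $u_j\ge\gamma$, make $j$ a child of $i$, with level $\min\{\ell,\ h-v_{ij}+u_j-\gamma\}$.

No variable is examined twice. While at most $\delta n$ vertices are used, this is exactly a branching process in which each individual makes $m$ independent trials. If that budget is exceeded, we stop exploring the graph and continue the branching process with independent randomness.

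Call an individual of level $\ell$ a *top*. Integrate (2) over the trough $h-v_{ij}$. An individual of level $h$ has children at levels $h'<\ell$ with mean density
$$\kappa\min(h,h')\,e^{h-h'}.$$
Its mean number of top children is $\kappa\int_0^h(e^{h-\ell}-e^{h-t-a+\gamma})\,dt$. Since $a\ge\ell+\gamma+1$, this lies between $\frac12\kappa he^{h-\ell}$ and $\kappa he^{h-\ell}$. Processing the individual uses at most $\lambda e^h$ new vertices on average.

**Step 2: From one top to the next.** The *excursion* of a top consists of the top itself and the non-top descendants reached without passing another top. Let $Z$ count the top children of members of the excursion. The tops form a Galton–Watson tree with offspring law $Z$.

Because $\kappa\|K\|<1$, the series $g=\sum_{k\ge0}(\kappa K)^k(\kappa\,\mathrm{id})$ converges. It solves $g''=-\kappa g$ with $g(0)=0$ and $g'(\ell)=\kappa$. Thus
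$$g(h)=\frac{\sqrt\kappa\,\sin(\sqrt\kappa\,h)}{\cos(\sqrt\kappa\,\ell)},\qquad0\le g\le g(\ell)=4.$$
Summing over generations gives two facts.

- The non-top members of an excursion have mean density $e^{\ell-h}g(h)$. In particular, excursions are finite.
- The mean number $F(h)$ of next tops below an individual of level $h$ lies between $\frac12e^{h-\ell}g(h)$ and $e^{h-\ell}g(h)$.

Hence $\mathbb EZ=F(\ell)\ge2$. Classifying pairs of next tops by their last common ancestor gives
$$\mathbb E[Z(Z-1)]\le F(\ell)^2+\int_0^\ell e^{\ell-h}g(h)F(h)^2\,dh\le16+64=80.$$
The survival probability $\zeta>0$ satisfies $\zeta\ge\zeta\,\mathbb EZ-\frac12\zeta^2\,\mathbb E[Z(Z-1)]$. So $\zeta\ge\zeta_0:=1/40$.

Finally, an excursion uses on average at most $\lambda e^\ell(1+4\ell)\le C_b\delta e^\ell$ new vertices.

**Step 3: Depth-first search.** Explore the excursions of the first $J=\lceil c_b'M_b\rceil$ tops in depth-first order, stopping if the tree is exhausted. We have $e^\ell M_b=O_b(n)$. For small $c_b'$, Markov's inequality shows that the budget is exceeded with probability at most $\zeta_0^2/4$.

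Let $X$ count the indices $j\le J$ for which the $j$th top exists and has infinitely many descendants. That top exists with probability at least $\zeta_0$, and its subtree is independent of the earlier excursions. Thus $\mathbb EX\ge\zeta_0^2J$. Since $X\le J$,
$$\mathbb P(X\ge\zeta_0^2J/2)\ge\zeta_0^2/2.$$
Depth-first search never leaves an infinite subtree, so these $X$ tops lie on one line of descent.

With probability at least $\zeta_0^2/4$, the graph therefore contains a path $i_0,\dots,i_k$ from the root to a top, with $k\ge\zeta_0^2J/2-1$. Both ends have level $\ell$, so
$$\sum_{j=1}^k(u_{i_j}-v_{i_{j-1}i_j})\ge\gamma k.$$
Close the path into a cycle $\Gamma$. Every logistic cost is below $a$, so
$$2S(\Gamma)-b|\Gamma|\ge2\delta k-2a-b.$$
As $\lambda\to0$ with $M_b\ge\lambda^{-3/2}$, we have $a\le e^{b/4}\ell_*+\log(2M_b/\lambda)=o(\delta M_b)$. The lemma follows. ∎

To convert one cycle of large gain into a bound on the mobility, we use a Fano-type inequality. Write $\operatorname{Ent}$ for Shannon entropy.

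**Lemma B.5.** *For every target and $\lambda\le1$, $\ \operatorname{Ent}(\sigma\mid\theta_a)\le5D_\nu\log(4n/D_\nu)$.*

*Proof.* Fix a row $i$. Let $\mathcal E$ be the event that $\sigma(i)$ differs from its most likely value given $\theta_a$, and let $y=\mathbb P(\mathcal E)$. Then $y\le\mathbb P(\sigma(i)\ne\sigma'(i))$.

Let $Q$ be the rank of $u_i$ among the costs of row $i$, in increasing order. Since $\mathbb E[Q\mid u_i]\le1+\lambda e^{u_i}$, we have $\mathbb E\sqrt Q\le1+2\sqrt\lambda\le3$.

Given $\theta_a$, the integer $Q\mathbf 1_{\mathcal E}$ determines $\sigma(i)$. Bound its entropy by the cross-entropy against the weights $1-y$ at $0$ and $y/(k(k+1))$ at $k\ge1$. Jensen's inequality on $\mathcal E$ gives
$$\operatorname{Ent}(\sigma(i)\mid\theta_a)\le y\log\frac ey+\mathbb E\big[\mathbf 1_{\mathcal E}\log(2Q^2)\big]\le y\log\frac{2e}y+4y\log\frac3y\le5y\log\frac4y.$$
The last function is increasing and concave on $[0,1]$. Sum over the rows. ∎

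### B.5 Proof of Theorem 5.4

(i) Let $\hat\theta(\theta_a)$ be the posterior mean under the uniform target. It is equivariant under column permutations. So $\mathbb E[\|\theta-\hat\theta\|^2\mid\sigma]=D$ for every $\sigma$, and (1) gives $D_\nu\le D$.

In any stationary sweep, $(\theta',\theta_a)$ has the same law as $(\theta,\theta_a)$. Therefore
$$\mathbb E\,d(\sigma,\sigma')\le\mathbb E\|\theta-\hat\theta\|^2+\mathbb E\|\theta'-\hat\theta\|^2=2D.$$

Now run the stationary chain for $t=t_{\rm mix}(1/4)$ sweeps, and let $A=\{\sigma:\sigma(i)=j\}$. Then
$$\frac12\ge\mathbb P(\sigma_t\in A\mid\sigma_0\in A)-\mathbb P(\sigma_t\in A\mid\sigma_0\notin A)=1-\frac{\mathbb P(\sigma_0\in A,\ \sigma_t\notin A)}{\nu(A)(1-\nu(A))}.$$
Rearranging and summing over $i,j$ gives $V(\nu)/2\le\mathbb E\,d(\sigma_0,\sigma_t)\le2tD$.

(ii) By (3), $-\log\mu(\sigma)\ge\max\{0,\ 2S(\Gamma)-b|\Gamma|\}$ for every cycle. The law of $(u,v)$ does not depend on the target. Lemmas B.4 and B.5 thus give
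$$c_b\sqrt\lambda\,M_b\le\mathbb E[-\log\mu(\sigma)]=\operatorname{Ent}(\sigma\mid\theta_a)\le5D_\nu\log(4n/D_\nu).$$
Since $\log\big(n/(\sqrt\lambda M_b)\big)=O_b(\lambda^{-1/2})$, this implies $D_\nu\ge c_b\lambda M_b$. ∎

### B.6 Proof of Theorem 5.2

(i) For the upper bound, apply Lemma B.1 with $\ell=(1+\epsilon)a$ and $\gamma=\epsilon$. For small $\epsilon$, the number $r=e^\epsilon(1+\epsilon)^2(2x/\pi)^2$ is bounded away from $1$. The second term of the lemma, multiplied by $r$, is
$$O\big(x^2\,na\,e^{-(1+\epsilon)a}\big)=O\big(x^4e^{-\epsilon a}/a\big).$$
By (4), this is $o(\Phi(x)/a)$. Moreover $\Phi((1+\epsilon)x)/\Phi(x)\to1$ as $\epsilon\to0$, uniformly on $(0,\pi/2-\delta]$.

For the lower bound, apply (7) to $\varphi(\sigma)=\theta$ with $m=n$. Using (1),
$$D\ge\mathbb E\sum_{\Gamma\text{ balanced}}2|\Gamma|\,\psi(S(\Gamma))\big(1-\psi(S(\Gamma))\big)-\frac R2\,\mathbb E(N-I).$$
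By (8), $\mathbb EN=O(x^4/a)$, which tends to zero. Lemma B.2 then shows that the last term is $o(x^4/a)$. By (8) again, the first term equals
$$\frac{1+o(1)}a\sum_{k=2}^R2k\,t_k(1-\epsilon)^{2k-1}x^{2k}\int_{-T}^T\frac{2e^s}{(1+e^{2s})^2}\,ds.$$
The integral over the whole line is $\pi/2$. Let $n\to\infty$, then $R,T\to\infty$ and $\epsilon\to0$. By (4), the ratio of this expression to $\pi\Phi(x)/(2a)$ tends to $1$ uniformly on $(0,\pi/2-\delta]$.

(ii) Here $\ell_*\le a$, so $M_0=ne^{-\ell_*}\ge\lambda/2$. The upper bound follows from (6).

If $M_0\ge\lambda^{-3/2}$, the lower bound follows from Theorem 5.4(ii) with $b=0$. Otherwise, since $\lambda^2a^3=x^3\sqrt\lambda$, Lemma B.3 gives $D\ge c\sqrt\lambda\ge c\lambda^2M_0$. ∎

### B.7 Proof of Theorem 5.3

For the uniform target, Lemma 4.1 shows that $\tau$ is independent of $\sigma$ and has a conjugation-invariant law. The eigenvalues of the chain are therefore $\beta_\rho=\mathbb E\chi_\rho(\tau)$, where $\chi_\rho$ runs over the normalized irreducible characters. They are nonnegative, and
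$$1-\beta_{\rm std}=\frac D{n-1},\qquad1-\beta_{\rm sgn}=2\,\mathbb P(\tau\text{ is odd}).$$
Write $d_\rho$ for the dimension of $\rho$. We use three known results.

- **(a)** Uniformly over conjugation-invariant laws on $S_n$, $\min_{d_\rho>1}(1-\beta_\rho)\ge(1-o(1))(1-\beta_{\rm std})$ (Parzanchevski and Puder, 2018, Theorem 1.7).
- **(b)** For large $n$, if $\tau$ moves $k\le n/2$ points, then $|\chi_\rho(\tau)|\le d_\rho^{-\log(n/(n-k))/\log n}\le d_\rho^{-k/(n\log n)}$ for every $\rho$ (Olesker-Taylor et al., 2026, Theorem 1.1).
- **(c)** For each fixed $s>0$, $\sum_{d_\rho>1}d_\rho^{-s}\to0$ (Liebeck and Shalev, 2004).

**Step 1: The gap.** By (a), it suffices to prove $\beta_{\rm sgn}\le\beta_{\rm std}$.

If $x\le1$, then $\lambda^2a^3=x^4/a\le1$, and Theorem 5.2(i) gives $D\le C\lambda^2a^3$. Lemma B.3 proves the claim for large $n$.

If $x\ge1$, then $\ell_*\le\pi a/2\le C\log n$. By (6),
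$$\frac Dn\le\frac C{\ell_*}\Big(\frac{\log^2n}n+\ell_*^4e^{-\ell_*}\Big).$$
Lemma B.3 gives $\mathbb P(\tau\text{ is odd})\ge c/\ell_*$. The claim follows for small $\lambda_0$ and large $n_0$.

These bounds also show that $D/n\to0$ when $\lambda\to0$. We assume $\lambda\to0$ from now on.

**Step 2: Step sizes.** Fix $\alpha\in(0,1/4)$ and put $z=\frac12\log(1/\lambda)$. If row $i$ moves, then either $w_{i\sigma'(i)}>z$, or $v_{ij}\le z$ for some $j$. The number of rows of each kind is stochastically dominated by $\operatorname{Bin}(n,\sqrt\lambda)$. For the first kind, this uses that $(\sigma',\theta_a)$ and $(\sigma,\theta_a)$ have the same law. Hence, eventually,
$$\mathbb P\big(d(\sigma,\sigma')>\alpha n\big)\le2^{n+1}\lambda^{\alpha n/4}\le\lambda^2n^{-3}\le CD/n^3,$$
where the last inequality is Lemma B.3.

Let $k_1,\dots,k_t$ be the numbers of rows moved in $t\asymp n\log n/D$ sweeps. With probability $1-o(1)$, all of them are at most $\alpha n$. Their sum has mean $tD$ and variance at most $ntD$. By Chebyshev's inequality it is $(1+o(1))tD$ in probability.

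**Step 3: Upper bound.** Take $t=\lceil(1+2\alpha)n\log n/D\rceil$ and condition on the conjugacy classes of the steps. By Step 2, we may assume $\max k_j\le\alpha n$ and $\sum k_j\ge(1+\alpha)n\log n$.

The product of the steps lies in a fixed coset of the alternating group. Let $\Delta$ be its total variation distance from the uniform law on that coset. Cauchy–Schwarz and Plancherel, followed by (b) and (c), give
$$4\Delta^2\le\sum_{d_\rho>1}d_\rho^2\prod_j\chi_\rho(\tau_j)^2\le\sum_{d_\rho>1}d_\rho^{-2\alpha}\to0.$$
The two cosets are asymptotically equally likely, since $0\le\beta_{\rm sgn}^t\le\beta_{\rm std}^t\le1/n$.

**Step 4: Lower bound.** Take $t=\lfloor(1-3\alpha)n\log n/D\rfloor$ and condition on the $k_j$. We may assume $\max k_j\le\alpha n$ and $\sum k_j\le(1-2\alpha)n\log n$.

The supports of the steps are independent uniform subsets of these sizes. A given row is never moved with probability
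$$\prod_j\Big(1-\frac{k_j}n\Big)\ge\exp\Big(-\frac{\sum_jk_j}{(1-\alpha)n}\Big)\ge n^{\alpha-1}.$$
These events are pairwise negatively correlated. By Chebyshev's inequality, the product of the steps has at least $n^\alpha/2$ fixed points with probability $1-o(1)$. A uniform permutation has one fixed point on average, so the distance from uniform tends to $1$.

Letting $\alpha\to0$ completes the proof. ∎

### B.8 Proof of Proposition 5.5

After averaging over $\theta_a$, the proposal flips the $n^2$ entries independently. By symmetry, they all flip with the same probability $\omega$. At most $n^k$ permutations lie at distance $k$ from the current one, and each is proposed with probability
$$\omega^{2k}(1-\omega)^{n^2-2k}\le\binom{n^2}{2k}^{-1}\le\Big(\frac{2k}{n^2}\Big)^{2k}.$$
Infeasible proposals are rejected. The mean number of moved rows is therefore at most $\sum_{k=2}^nk(4k^2/n^3)^k$. The terms with $k\le7$ sum to $O(n^{-6})$. The others sum to at most $\sum_{k\ge8}k(4/n)^k=O(n^{-8})$. ∎

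### B.9 Proof of Corollary 6.1

The optimal success probability is $\mathbb E\max\mu$. It lies between $P$ and $\sqrt P$, where $P=\mathbb P(\sigma'=\sigma)=\mathbb E\mu(\sigma)$. If $x<\pi/2$, then $1-P\le D\to0$.

If $x>\pi/2$, then $M_0=n^{1-\pi/(2x)+o(1)}$. Fix an integer $R$. Run the exploration of Lemma B.4, with $b=0$, from $R$ successive unused roots. Divide both the vertex budget and $J$ by $R$ in each run.

Each run examines only fresh variables. Whatever happened earlier, it finds a cycle of gain at least $c\sqrt\lambda M_0/R$ with probability at least $\zeta_0^2/4$. This gain tends to infinity, so (3) gives $\limsup P\le(1-\zeta_0^2/4)^R$. Let $R\to\infty$. ∎
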